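**HYDRAULIC CONTROL IN THE FORCED KORTEWEG-DE VRIES EQUATION OVER A BROAD OBSTACLE**

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time averages of the inviscid forced KdV equation on the real line, for a smooth topography with a single crest whose width tends to infinity. For a critical stream, and for subcritical streams up to an explicit threshold, we prove that the flow becomes critical at the crest. The mean upstream flux therefore converges to the value predicted by the hydraulic theory of Grimshaw and Smyth. For a critical stream and a crest of height $h>0$ we also show that every limit distribution of the upstream solitons, counted as eigenvalues of the Lax operator, carries the whole flux and has mass-weighted mean square amplitude $15h/2$, whatever the shape of the obstacle. Beyond the supercritical threshold the flux vanishes in the limit. The results hold for arbitrary $L^2$ initial data and for all averaging times that are large compared with the width and with the initial energy.

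**Key words.** Forced Korteweg-de Vries equation, Transcritical flow, Wave generation, Weyl function

**AMS subject classifications.** 35Q53, 35B40, 76B25, 37K15

**1. Introduction.** The Korteweg-de Vries equation is the standard model for long waves in a shallow channel. When the water runs over an uneven bottom at nearly the speed of these waves, the slope of the bottom enters as a source and the response is resonant: a fixed obstacle in a steady stream sends a train of solitons upstream. This has been computed [1, 19] and observed in the laboratory [15]. Boulanger and Trautmann [3] treat the source as a measure-valued control. They ask what the waves reveal about the bottom, and which waves can be produced by acting on it. Their analysis concerns a finite horizon, and the upstream wave appears in their simulations. Here we establish exact long-time relations between a broad obstacle and the waves it generates. We consider

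$$\partial_t y+\Delta\,\partial_x y+\partial_{xxx}y+y\partial_x y=u:=-\partial_x\big(b(\varepsilon x)\big)\quad\text{in }(0,\infty)\times\mathbb R,\qquad y(0)\in L^2(\mathbb R).\tag{1.1}$$

The stream comes from the right. It is subcritical if $\Delta>0$, critical if $\Delta=0$ and supercritical if $\Delta<0$. The bottom $b$ vanishes upstream and has a crest of height $h$.

Neglecting $\partial_ty$ and $\partial_{xxx}y$ gives Bernoulli's law $\frac12(y+\Delta)^2+b=Q+\frac12\Delta^2$, in which the upstream flux $Q$ is undetermined. Hydraulics fixes $Q$ by requiring that the local wave speed $y+\Delta$ vanish at the crest. This principle, called hydraulic control, yields

$$Q=h-\tfrac12\Delta^2 .\tag{1.2}$$

It is the basis of the asymptotic theory of Grimshaw and Smyth [9] for $|\Delta|<\sqrt{2h}$; see [10] for steps and [6] for a survey. The Cauchy problem for (1.1) is well understood [2, 4]. However, we know of no proof of (1.2) for the evolution equation. The zero-dispersion theory of Lax and Levermore [14] does not apply, because the source destroys isospectrality.

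We prove (1.2), as $\varepsilon\to0$, on the critical and subcritical part of this range. For $\Delta=0$ we also obtain an exact law for the soliton amplitudes, which appears to be new even formally. There are two main difficulties. No dissipation is available to supply an entropy condition, and in general the flow does not converge to a steady state (Proposition 8.1).

Our approach is to average the conservation law of the Weyl function of the Lax operator, in the spirit of Flaschka, Forest and McLaughlin [7], but without any ansatz for the solution. Such microscopic conservation laws are central in the work of Killip and Vişan [12]. The density $\sigma$ and the averaged Weyl function used below come from the theory of Johnson and Moser [11] and Kotani [13]. The new ingredients are sign conditions on the fluxes, and bounds on the effect of the source which do not depend on the size of the solution. Together they replace the entropy condition.

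Section 2 contains the main result and Section 3 the a priori estimates. In Sections 4 and 5 we study the Weyl function and pass to the limit. The flux is computed in Section 6 and the amplitudes in Section 7. Section 8 returns to the two questions of [3]. Three technical proofs are deferred to the appendix.

**2. Topography and main result.** We assume throughout that

$$b\in C^\infty(\mathbb R),\qquad \operatorname{supp}b'\subset[-1,1],\qquad b(1)=0,\qquad Xb'(X)\le0,\tag{2.1}$$

and we set $h=b(0)$, $b_-=b(-1)$. This covers bumps ($b_-=0$) as well as smooth steps ($b_-=h$ or $h=0$).

Let $\langle f\rangle_T=\frac1T\int_0^Tf\,dt$. By (1.1), the distribution $\langle\partial_{xx}y+\Delta y+\frac12y^2\rangle_T$ has its derivative in $L^2$, so it is a continuous function of $x$. Its value $Q_T$ at $x=1/\varepsilon$ is the *mean upstream flux*.

Let $-\kappa_j^2$ be the negative eigenvalues of $-\partial_{xx}-\frac16y(T)\mathbf 1_{(0,\infty)}$ on $L^2(\mathbb R)$. In the inverse scattering transform they are the solitons contained in the upstream part of the wave. The soliton with parameter $\kappa$ has amplitude $12\kappa^2$ and mass $24\kappa$. We set

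$$\nu_T=\frac1T\sum_j\delta_{\kappa_j}.$$

Convergence of such measures means vague convergence on $(0,\infty)$.

THEOREM 2.1. *Let $y_n$ solve* (1.1) *with $\varepsilon=\varepsilon_n$, and let $Q_n,\nu_n$ be the above quantities at time $T_n$. Assume that*

$$\varepsilon_n\to0,\qquad \varepsilon_nT_n\to\infty,\qquad \|y_n(0)\|_{L^2}^2/T_n\to0 .\tag{2.2}$$

*Then $(Q_n,\nu_n)$ is relatively compact, and the following hold.*

(i) *If $0\le\Delta\le\sqrt{2(h-b_-)}$, then $Q_n\to h-\frac12\Delta^2$, and $\langle(y_n+\Delta)^2\rangle_{T_n}(X/\varepsilon_n)\to2(h-b(X))$ in distributions. Moreover, on every compact interval $I$ on which $b'>0$ and $b\ge b_-+\frac12\Delta^2$,*

$$\frac1{T_n}\int_0^{T_n}\!\!\int_I\Big|y_n(t,X/\varepsilon_n)+\Delta+\sqrt{2(h-b(X))}\Big|^2dX\,dt\to0 .\tag{2.3}$$

(ii) *If $\Delta=0$ and $h>0$, every limit point $\nu$ of $(\nu_n)$ satisfies*

$$\int24\kappa\,d\nu=h,\qquad \int(12\kappa^2)^2\,24\kappa\,d\nu=\frac{15}2h^2 .\tag{2.4}$$

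(iii) *If $\Delta<-\sqrt{2h}$, then $Q_n\to0$ and $\nu_n\to0$.*

(iv) *If $-\sqrt{2h}\le\Delta<0$, every limit point of $(Q_n)$ lies in $[h-\frac12\Delta^2,h]$.*

REMARK 2.2. *There is no upper bound on $T_n$, so one may let $T\to\infty$ first. In case* (iv) *we do not prove the equality predicted in* [9], *and we do not determine the flux for $\Delta>\sqrt{2(h-b_-)}$. In case* (ii) *we determine two moments of $\nu$, not $\nu$ itself.*

**3. Well-posedness of the state equation and long-time estimates.** We set $q=-(y+\Delta)/6$, $c=-\Delta/6$, $v=q-c$, $\beta=b/6$, $\beta_-=b_-/6$ and $\beta_\varepsilon(x)=\beta(\varepsilon x)$. Then (1.1) reads

$$q_t=-q_{xxx}+6qq_x+\beta_\varepsilon'.\tag{3.1}$$

For $v(0)\in L^2$ there is a solution $v\in C([0,\infty),L^2)$, unique in the Bourgain class. It depends continuously on $v(0)$ and is smooth if $v(0)\in H^\infty$; see [2, 4].

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. Constants $C$ depend only on $\Delta$ and $b$. The function $\mu_T=3\langle q^2\rangle_T-\langle q\rangle_T''+\beta_\varepsilon$ satisfies

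$$\mu_T'=\frac{v(T)-v(0)}T,\qquad Q_T=6\mu_T(1/\varepsilon)-\tfrac12\Delta^2 .\tag{3.2}$$

The next estimate involves the source only through its measure norm $\|u\|_{\mathcal M}=\|b'\|_{L^1}$, which is independent of $\varepsilon$.

PROPOSITION 3.1. *Let $T\ge8+2/\varepsilon$ and $\|v(0)\|^2\le T$. Then for $t\le T$, $|x|\le T/2$ and $0<\delta\le1$,*

$$\|v(t)\|^2\le CT,\qquad|\mu_T(x)|+|\langle q\rangle_T(x)|+\delta\int e^{-\delta|z-x|}\langle q^2\rangle_T(z)\,dz\le C .\tag{3.3}$$

*In particular $|\mu_T(x)-\mu_T(0)|\le C\sqrt{|x|/T}$.*

*Proof.* Let $E=\sup_{t\le T}\|v(t)\|^2$ and $0<t\le T$. Testing $\mu_t$ with $T^{-1}\phi(x/T)$, where $\phi\in C_c^\infty(-1,1)$ has integral one, gives $O(1+E/T)$. By (3.2) it follows that on $[-T,T]$

$$|\mu_t|+|\beta_\varepsilon|\le K:=C\big(1+E/T+\sqrt{TE}/t\big).$$

Thus $w=\langle q\rangle_t$ and $P=\langle q^2\rangle_t\ge w^2$ satisfy $|w''-3P|\le K$.

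Suppose first that $K=1$. Testing with the fourth power of a cutoff $\chi$ gives

$$3\int P\chi^4\le C+C\int|w|\chi^2\le C+\int P\chi^4 .$$

So $P$, $w$ and $w''$ are locally bounded in $L^1$, and $w$ is bounded. The scaling $w(x)=K^{1/2}\tilde w(K^{1/4}x)$ gives in general $|w|\le C\sqrt K$ on $[1-T,T-1]$. Hence

$$\|v(t)\|^2=\|v(0)\|^2+2t\int\beta_\varepsilon'\langle v\rangle_t\le C\big(T+\sqrt{TE}+T^{3/4}E^{1/4}\big),$$

and $E\le CT$.

For $t=T$ we now have $K\le C$, so the integrals of $P$ over unit intervals in $[2-T,T-2]$ are bounded. The rest of the line contributes at most $C+C\delta Te^{-\delta T/4}\le C$ to (3.3). ∎

**4. The Weyl function.**

**4.1. Estimates at a fixed time.** Let $\lambda=\xi+i\eta$ with $\eta>0$. We recall some facts from Weyl theory [18], for real $q\in L^2+L^\infty$. The equation $-\psi''+q\psi=\lambda\psi$ has solutions $\psi$ and $\tilde\psi$, unique up to factors, which are square integrable at $+\infty$ and $-\infty$ respectively. The functions $m=\psi'/\psi$ and $\tilde m=\tilde\psi'/\tilde\psi$ are holomorphic in $\lambda$, and $\operatorname{Im}m>0>\operatorname{Im}\tilde m$. They converge locally uniformly when the potentials converge in $L^2_{loc}$ within this class. We have

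$$m'=q-\lambda-m^2,\qquad\sigma:=\frac\eta{\operatorname{Im}m}=\frac{|\psi|^2}{\int_x^\infty|\psi|^2},\qquad\sigma'=\sigma(2\operatorname{Re}m+\sigma).\tag{4.1}$$

For $a\in\mathbb R$ let $k_a=\sqrt{\lambda-a}$, taken in the first quadrant, and set

$$r_a=m-ik_a,\qquad Z_a=\sigma|r_a|^2,\qquad\omega_a=\sigma-2\operatorname{Im}k_a=-\frac{\operatorname{Im}(\sigma r_a)}{\operatorname{Re}k_a}.$$

The index is omitted when $a=c$. For $q=c+v$ with $v\in L^2$, continuity applied to translates shows that $m\to ik$ as $|x|\to\infty$, uniformly for $v$ in compact sets. From $r_a'=q-a-2ik_ar_a-r_a^2$ and (4.1) we obtain

$$Z_a'=2(q-a)\operatorname{Re}(\sigma r_a)+(2\operatorname{Im}k_a+\sigma)Z_a\ \ge\ \big(2\operatorname{Im}k_a+\tfrac\sigma2\big)Z_a-2(q-a)^2,\tag{4.2}$$

$$m=ik+\frac v{2ik}-\alpha-\big(\log(m+ik)\big)',\qquad\alpha:=\frac v{2ik}-\frac v{m+ik}=\frac{v\,r}{2ik(m+ik)} .\tag{4.3}$$

Since $|m+ik|\ge\operatorname{Im}m+\operatorname{Re}k$ and $|k|\ge\sqrt\eta$, we have $|\alpha|\le C_\lambda|v|$ and $|\alpha|\le\frac12\eta^{-3/2}|v||\sigma r|$.

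LEMMA 4.1. *There holds*

$$\|\sigma r\|\le2\|v\|,\qquad\|\alpha\|_{L^1}\le\eta^{-3/2}\|v\|^2,\qquad|\log\sigma|+|\log(m+ik)|\le C_\lambda\log(2+\|v\|).\tag{4.4}$$

*If $\zeta=e^{-\delta|x-x_0|}$ with $0<\delta\le\operatorname{Im}k_a$, then*

$$\int\zeta\,\big(Z_a\operatorname{Im}k_a+|\sigma r_a|^2+(\omega_a)_+^4\big)\le22\int\zeta\,(q-a)^2 .\tag{4.5}$$

*Proof.* Integrating (4.2) with $a=c$ gives $Z(x)+\frac12\int_x^\infty|\sigma r|^2\le2\|v\|^2$. The bound on $Z=\eta|m-ik|^2/\operatorname{Im}m$ implies $|m|+1/\operatorname{Im}m\le C_\lambda(1+\|v\|^2)$. This proves (4.4).

Integrating (4.2) against $\zeta$ gives

$$\int\zeta\big(Z_a\operatorname{Im}k_a+\tfrac12|\sigma r_a|^2\big)\le2\int\zeta(q-a)^2 .$$

Finally $\omega_a'=2\operatorname{Re}(\sigma r_a)+(\omega_a+2\operatorname{Im}k_a)\omega_a$. Integration against $\zeta(\omega_a)_+^2$ yields $\int\zeta(\omega_a)_+^4\le2\int\zeta(\omega_a)_+^2|\sigma r_a|$, and (4.5) follows. ∎

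A holomorphic function which is locally $O(\eta^{-p})$ for some $p$ has a boundary distribution on $\eta=0$. These distributions converge if the functions converge under a uniform bound of this type. We use this without further comment.

LEMMA 4.2. *Let $A(v)=\int_{\mathbb R}\alpha\,dx$, and let $\mathcal N(\xi)$ be the number of eigenvalues of $-\partial_{xx}+c+v$ below $\xi$. On $\eta=0$ we have $\operatorname{Re}A\ge0$ for $\xi>c$, and $\operatorname{Im}A=-\pi\mathcal N(\xi)$ for $\xi<c$.*

*Proof.* Let $v$ have compact support. The logarithmic derivative of $(\psi'+ik\psi)e^{-ikx}$ is $v/(m+ik)$. Hence $A=-\log\mathsf t(k)+\frac1{2ik}\int v$, where $\mathsf t$ is the transmission coefficient. It is classical [5] that $|\mathsf t|\le1$ for real $k$, that $\mathsf t\to1$ at infinity, and that $1/\mathsf t$ is real on the positive imaginary axis, with simple zeros exactly at the eigenvalues. This gives the claim.

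For general $v$ we truncate. The factor $r/(m+ik)$ converges pointwise and is bounded in $L^2$, so $A$ converges, with the uniform bound (4.4). The eigenvalues below $c$ converge as well. ∎

**4.2. Evolution in time.** We introduce

$$\Lambda=(2q+4\lambda)m-q_x,\qquad g=\frac1{\tilde m-m},\qquad p=g\,m_\lambda,\qquad F=\frac{3\sigma_x^2}{2\sigma}+\frac{\sigma^3}2+\frac{6\eta^2}\sigma+6\xi\sigma .$$

For the constant potential $a$, the value of $\Lambda$ is $V^a=(2a+4\lambda)ik_a$. Since $m\tilde mg=(1/m-1/\tilde m)^{-1}$, we have the sign conditions

$$F\ge6\xi\sigma,\qquad\operatorname{Im}g>0,\qquad\operatorname{Im}(m\tilde mg)>0 .\tag{4.6}$$

PROPOSITION 4.3. *Every solution of* (3.1) *satisfies, in distributions,*

$$g=m_\lambda-p_x,\qquad|p|\le1/\eta,\tag{4.7}$$

$$F=2\sigma^3+6(2\xi-q)\sigma+3(\sigma_x-\sigma^2)_x,\tag{4.8}$$

$$m_t=(\Lambda+e_1)_x-\beta_\varepsilon'g,\tag{4.9}$$

$$2\operatorname{Re}\Lambda=(\log\sigma)_t+\sigma_{xx}-F+e_2,\tag{4.10}$$

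$$\Lambda_\lambda=p_t-g_{xx}+6(m\tilde m+\lambda)g+e_3 .\tag{4.11}$$

*Here $|e_1|+|e_2|+\eta|e_3|\le C\varepsilon/\eta$, independently of the solution, and $e_1\to0$ as $|x|\to\infty$.*

*Proof.* See Appendix A.1. ∎

Let $V_T=\langle\Lambda+e_1\rangle_T$. Then

$$V_T(x)=V^c+\frac{\mu_T(x)-3c^2}{2ik}-\int_x^\infty\beta_\varepsilon'\langle g\rangle_T+\frac1T\Big[\int_x^\infty\alpha-\log(m(x)+ik)\Big]_{t=0}^{t=T}.\tag{4.12}$$

Indeed, both sides have the same $x$-derivative by (4.9), (4.3) and (3.2), and their smooth local means tend to $V^c$ as $x\to+\infty$. Taking local means as $x\to-\infty$ instead, we find

$$\int_{\mathbb R}\beta_\varepsilon'\langle g\rangle_T=\frac{\beta_-}{2ik}+\frac{A(v(T))-A(v(0))}T .\tag{4.13}$$

**5. The limit system.** From now on (2.2) is assumed. The Lieb-Thirring inequality $\sum\kappa_j^3\le\frac3{16}\|v\|^2$, see [16], and Proposition 3.1 give $\int\kappa^3d\nu_n+|Q_n|\le C$. This is the compactness asserted in Theorem 2.1. It suffices to prove the other assertions along subsequences, which we extract freely. So let

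$$\nu_n\to\nu,\qquad\mu_{T_n}(0)\to B,\qquad Q_n\to6B-\tfrac12\Delta^2 .$$

For a quantity $f(t,x)$ built from the $n$th solution, $\bar f(X)$ denotes the distributional limit of $\langle f\rangle_{T_n}(X/\varepsilon_n)$. If $\bar f$ exists, then $\overline{f_x}=0$. In particular

$$3\,\overline{q^2}=B-\beta(X),\qquad\text{so that}\qquad B\ge\beta(0).\tag{5.1}$$

We combine (3.3) with (4.5), once for $a=c$, $\delta=\min(1,\operatorname{Im}k)$, and once for $a=\xi+1$, $\delta=1$. This gives

$$\overline{|\sigma r|^2}\le C,\qquad\bar Z\le C_\lambda,\qquad\overline{\sigma^4}\le C(1+|\lambda|)^2 .\tag{5.2}$$

Since $\eta/\sigma\le|m|\le\sigma|m|^2/\eta\le2(Z+|k|^2\sigma)/\eta$, the means of $|m|$, $|\log\sigma|$ and $|\log(m+ik)|$ are also bounded, locally uniformly in $\lambda$. By Montel's theorem we may assume that $M=\bar m$ exists for all $\lambda$. It is holomorphic with values in $L^\infty(\mathbb R)$, and (4.1), (4.7) give

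$$\bar\sigma=-2\operatorname{Re}M,\qquad \bar g=M_\lambda .$$

For auxiliary quantities such as those in (5.2) the subsequence may depend on $\lambda$. This does not affect conclusions about $M$.

PROPOSITION 5.1. *The limit $V=\bar\Lambda$ exists. It is holomorphic in $\lambda$ and Lipschitz in $X$, and*

$$V_X=\beta'M_\lambda,\qquad\operatorname{Im}M_\lambda\ge0,\qquad\operatorname{Im}(V_\lambda-6\lambda M_\lambda)\ge0,\tag{5.3}$$

$$-2\operatorname{Re}V=\bar F\ge6\xi\bar\sigma,\qquad0\le\bar\sigma\le2\operatorname{Im}k+\frac C{\operatorname{Re}k},\qquad|\operatorname{Re}V|\le C(1+|\lambda|)^{3/2},\tag{5.4}$$

$$M=ik+\frac{\bar v}{2ik}+O(\eta^{-3/2}),\qquad V=V^c+\frac{B-\beta(X)-3c^2}{2ik}+O(\eta^{-3/2}).\tag{5.5}$$

*With $j(\xi)=\nu((\sqrt{c-\xi},\infty))$, the boundary value $R+iY=V(X,\xi+i0)$ satisfies*

$$R(1,\xi)\ge0\quad(\xi>c),\qquad Y(1,\xi)=-\pi j(\xi)\quad(\xi<c),\qquad Y(-1,\xi)\ge0\quad(\xi<c).\tag{5.6}$$

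*Proof.* By (4.4) and (3.3) we may assume that

$$T_n^{-1}A\big(v(T_n)\mathbf 1_{(0,\infty)}\big)\to A^{up},\qquad T_n^{-1}A(v(T_n))\to A^{all},$$

all these functions being $O(\eta^{-3/2})$.

Consider (4.12) at $x=X/\varepsilon_n$. The function $m(x)$ depends only on the potential to the right of $x$, and $T_n^{-1}\int_0^x\alpha=O\big(\sqrt{|x|/T_n}\big)\to0$. By (4.4) and (2.2), the last term of (4.12) therefore tends to $A^{up}$. By (4.7) and an integration by parts, replacing $g$ by $m_\lambda$ in (4.12) or (4.13) costs at most $(\|\beta_\varepsilon'\|_\infty+\|\beta_\varepsilon''\|_{L^1})/\eta\to0$. Hence

$$V(X)=V^c+\frac{B-3c^2}{2ik}+A^{up}-\int_X^\infty\beta'M_\lambda,\qquad V(-1)=V(1)-\frac{\beta_-}{2ik}-A^{all}.\tag{5.7}$$

Now (5.6) follows from Lemma 4.2. For its last assertion we use that the counting function of $v\mathbf 1_{(0,\infty)}$ exceeds that of $v$ by at most one. This is seen by imposing a Dirichlet condition at $0$ and applying the min-max principle.

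Next we average (4.10) and (4.11). The time derivatives disappear by (4.4) and (4.7), and the errors and the $x$-derivatives vanish in the limit. With (4.6) we obtain (5.3) and the first part of (5.4). The bound on $\bar\sigma$ follows from (5.2) and the formula for $\omega$. The bound on $\operatorname{Re}V$ follows from (4.8), (5.2) and Hölder's inequality.

Averaging (4.3) gives the expansion of $M$. Cauchy's estimate then gives $M_\lambda=\frac i{2k}+O(\eta^{-3/2})$, and (5.7) yields the expansion of $V$. ∎

The unknown constant $B$ is recovered from the boundary values by a sum rule.

LEMMA 5.2. *The boundary value $V(X,\cdot+i0)$ belongs to $L^4_{loc}$ and is weakly continuous in $X$. Fix $X$ and $a$, and set*

$$\tau(\xi)=\frac{Y(X,\xi)}{\sqrt{a-\xi}}\quad(\xi<a),\qquad\tau(\xi)=\frac{R(X,\xi)}{\sqrt{\xi-a}}\quad(\xi>a).$$

*If $\tau\ge0$ a.e. or $\tau\le0$ a.e., then $\tau\in L^1$ and*

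$$B-\beta(X)-3a^2=-\frac2\pi\int\tau\,d\xi,\qquad\frac{i(V-V^a)}{k_a}=\frac1\pi\int\frac{\tau(\xi')}{\xi'-\lambda}\,d\xi' .\tag{5.8}$$

*Proof.* See Appendix A.2. ∎

**6. The flux and the lee profile.** Let $\rho\ge0$ and $s\ge0$ be the boundary values of $\operatorname{Im}M_\lambda$ and $\bar\sigma$. They are measures in $(X,\xi)$, and $s\le C/\sqrt{\xi-c}$ for $\xi>c$. By (5.3) and (5.4),

$$Y_X=\beta'\rho,\qquad Y_\xi\ge6\xi\rho,\qquad R_X=-\tfrac12\beta's_\xi,\qquad-2R\ge6\xi s .\tag{6.1}$$

For $\xi\ne0$ let $\mathcal D=\partial_X-\frac{\beta'}{6\xi}\partial_\xi$. This is the derivative along the *level curves* $3\xi^2+\beta(X)=K$. By (6.1),

$$\mathcal DY=-\frac{\beta'}{6\xi}\,(Y_\xi-6\xi\rho)\ge0\qquad\text{in }\{X<0,\ \xi<0\}\text{ and in }\{X>0,\ \xi>0\}.\tag{6.2}$$

Monotonicity along level curves is understood after integration against a nonnegative test function of $K$. The resulting function of $X$ is continuous by Lemma 5.2.

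LEMMA 6.1. *For $X\ge0$ we have $R(X,\xi)=0$ for a.e. $\xi>\max(c,0)$.*

*Proof.* Let $S(\xi)=\int_X^\infty|\beta'|\,s\,dX'$. By (6.1), $R(X,\cdot)=R(1,\cdot)-\frac12S'$. For $\xi>\max(c,0)$ we have $R(1,\xi)\ge0\ge R(X,\xi)$, so $S$ is nondecreasing there. It is also nonnegative and tends to zero at infinity. Thus $S=0$ on this half-line, and both values of $R$ vanish. ∎

LEMMA 6.2. *Let $c\le0$, $X\le0$ and $\beta(X)\ge\beta_-+3c^2$. Then $Y(X,\xi)\ge0$ for a.e. $\xi<0$.*

*Proof.* The level curve through $(X,\xi)$ has $K>\beta(X)$. Followed to the left, it stays in $\{\xi<0\}$. To the left of the obstacle it lies at $-\sqrt{(K-\beta_-)/3}<c$, where $Y\ge0$ by (5.6). We conclude with (6.2). ∎

*Proof of Theorem 2.1* (i). Here $c\le0$ and $\beta(0)\ge\beta_-+3c^2$. We apply Lemma 5.2 with $X=0$ and $a=0$. The two lemmas give $\tau\ge0$, hence $B\le\beta(0)$. In view of (5.1) and (5.8),

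$$B=\beta(0),\qquad V(0,\cdot)=V^0 .\tag{6.3}$$

Together with (5.1), this proves the first two assertions.

For (2.3), let $X$ lie in the interior of the interval $\{X\le0:\beta(X)\ge\beta_-+3c^2\}$, and let $a=a(X)=\sqrt{(B-\beta(X))/3}$. We verify again that $\tau\ge0$.

First integrate the inequality $Y_\xi\ge6\xi\rho$ against a nonnegative test function of $X$ supported in that interval. The averaged $Y$ is locally of bounded variation in $\xi$. It is nonnegative for $\xi<0$ by Lemma 6.2, has no downward jump at $0$, and is nondecreasing for $\xi>0$. By weak continuity, $Y(X,\cdot)\ge0$ on $\mathbb R$.

Next, for $X<0$ and $\xi>0$ let $S(X,\xi)=\int_X^0\beta's\,dX'\ge0$. By (6.1) and Lemma 6.1, $R=\frac12S_\xi$, and so

$$\mathcal DS=\frac{\beta'}{6\xi}(-2R-6\xi s)\ge0 .$$

If $\xi>a(X)$, the level curve through $(X,\xi)$ reaches $X=0$, where $S=0$. Hence $S=0$ and $R=0$ for $\xi>a(X)$.

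Thus $\tau\ge0$, while $B-\beta(X)-3a^2=0$. Lemma 5.2 gives $V(X,\cdot)=V^{a(X)}$. We differentiate in $X$, using $\partial_aV^a=-3ia/k_a$ and $6aa_X=-\beta'$. This yields $M_\lambda=i/(2k_a)$ a.e. where $\beta'>0$. On the other hand, (5.5) and Cauchy's estimate give

$$M_\lambda=\frac i{2k}+\frac{i\bar v}{4k^3}+O(\eta^{-5/2}).\tag{6.4}$$

Comparison as $\eta\to\infty$ shows that $\bar q=a$. Since $\overline{q^2}=a^2$ by (5.1), we obtain $\overline{(q-a)^2}=0$ a.e. on $I$, which is (2.3). ∎

*Proof of Theorem 2.1* (iii) *and* (iv). Now $c>0$. Since $Y_X\ge0$ for $X<0$, (5.6) gives $Y(0,\xi)\ge0$ for $\xi<c$. Lemma 6.1 and Lemma 5.2, with $X=0$ and $a=c$, give $B\le\beta(0)+3c^2$. With (5.1) this proves (iv).

In case (iii) we have $3c^2>\beta(0)$. The level curves with $\beta(0)<K<3c^2$ and $\xi>0$ run from $X=0$ to $X=1$ inside $\{0<\xi<c\}$. By (6.2), $-\pi j(\xi)=Y(1,\xi)\ge0$ for a.e. $\xi<c$ close to $c$. Hence $\nu=0$. For $X=1$ and $a=c$ we then have $\tau=0$, so $B=3c^2$ and $Q_n\to0$. ∎

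**7. Amplitude of the solitons.** Let $c=0$ and $h>0$, so that $B=\beta(0)>0$. We average over the upstream slope by setting

$$\mathbb Ef=\frac1B\int_0^1\bar f\,|\beta'|\,dX .$$

The idea is that the mean flux and the mean density both encode $\mathbb Eq^2$ at large $\lambda$. The following lemma controls the discrepancy between them.

LEMMA 7.1. *For $\lambda=2iN^2$ with $N\in\mathbb N$, let $\Theta_N=\mathbb E\big(12N\omega^2+2\omega^3-6q\omega\big)$. Then $N\Theta_N\to0$ as $N\to\infty$.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 2.1* (ii). Let $J(\kappa)=\nu((\kappa,\infty))$. For $X=1$ and $a=0$ we have $\tau\le0$, by (5.6) and Lemma 6.1. Moreover $V(1)=V^0-B\,\partial_\lambda\mathbb Em$, by (5.3) and (6.3). So (5.8) becomes

$$B=4\int_0^\infty J\,d\kappa=4\int\kappa\,d\nu,\qquad B\,\partial_\lambda\mathbb Em=2ik\int_0^\infty\frac{J\,d\kappa}{\kappa^2+\lambda}.\tag{7.1}$$

The first identity is the first half of (2.4).

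By (6.4), the last integral equals $\frac B{4\lambda}+\frac{B\,\mathbb Eq}{8\lambda^2}+O(\eta^{-3})$ for $\lambda=i\eta$. Its imaginary part shows that $\int\frac{\kappa^4\eta^2}{\kappa^4+\eta^2}J\,d\kappa$ is bounded. Hence $J_4=\int\kappa^4J\,d\kappa$ is finite, and by dominated convergence the remainder is $(J_4+o(1))\lambda^{-3}$. We integrate along the imaginary axis, the constant being fixed by (5.5), and obtain

$$\mathbb Em=ik+\frac{\mathbb Eq}{2ik}-\frac{4i\,(J_4+o(1))}{3Bk^3}.$$

Take $\lambda=2iN^2$, so that $k=(1+i)N$ and $\sigma=2N+\omega$. Then $\bar\sigma=-2\operatorname{Re}M$ gives

$$\mathbb E\omega=\frac{\mathbb Eq}{2N}+\frac{2J_4+o(1)}{3BN^3}.$$

We now compute $\mathbb EF$ in two ways. By (4.8),

$$\mathbb EF=\mathbb E(2\sigma^3-6q\sigma)=16N^3+24N^2\,\mathbb E\omega-12N\,\mathbb Eq+\Theta_N=16N^3+\frac{16J_4+o(1)}{BN}+\Theta_N .$$

By (5.4), (5.5) and $B^{-1}\int_0^1(B-\beta)|\beta'|\,dX=B/2$,

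$$\mathbb EF=16N^3+\frac B{4N}+O(N^{-3}).$$

Lemma 7.1 yields $J_4=B^2/64$. Therefore $\int\kappa^5d\nu=5J_4=5h^2/2304$, which is the second half of (2.4). ∎

**8. Unsteadiness and examples.** Theorem 2.1 cannot be reduced to a statement about steady flows. The range below is the one in which the upstream bore of [9] stays attached to the obstacle.

PROPOSITION 8.1. *Let $h>0$ and $-\sqrt{2h}<\Delta<\frac12\sqrt{2h}$. If $\varepsilon$ is small enough, no solution of* (1.1) *converges in $L^2_{loc}(\mathbb R)$ as $t\to\infty$.*

*Proof.* Suppose that $q_n(t)\to w_n$ for some sequence $\varepsilon_n\to0$. By Proposition 3.1, $w=w_n$ is bounded, $\mu_T$ tends to a constant $B_n$, and $w''=3w^2-B_n$ for $x>1/\varepsilon_n$. On this half-line $V_T$ tends to $W=(2w+4\lambda)m-w'$, where $m$ is the Weyl function of $w$. By (4.12), $W$ does not depend on $x$. Using $W'=0$ and (4.1), we find

$$W^2=(2w+4\lambda)\big((2w+4\lambda)(w-\lambda)-w''\big)+w'^2=-16\lambda^3+4B_n\lambda+d_n,\qquad d_n\in\mathbb R .$$

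We choose $T_n$ large enough and pass to the limit. Then $V(1,\lambda)^2=-P(\lambda)$, with $P(\lambda)=16\lambda^3-4B\lambda-d$ and $d$ real. Hence $\pi^2j^2=P_+$ a.e. on $(-\infty,c)$.

Let $a=\sqrt{B/3}$. By (5.1), $-a/2<c<a$. The polynomial $P$ decreases strictly on $(-a/2,a/2)$, whereas $j$ is nondecreasing. Thus $P(-a/2)\le0$. Since $P\le P(-a/2)$ on $(-\infty,a]$, we get $j=0$. Lemma 5.2, at $X=1$ and with reference value $c$, now gives $B\le3c^2$. This contradicts $|c|<a$. ∎

*Inverse problem.* In the range of Theorem 2.1 (i), the flux at one upstream point determines the height of the crest, through $h=\lim Q_n+\frac12\Delta^2$. Neither the shape nor the initial state has to be known. The limit flux carries no other information about the shape.

*Control example.* Let $\Delta=0$. A profile satisfying (2.1) produces, in the limit, solitons of mass-weighted root mean square amplitude $\mathsf A>0$ exactly when $h=2\mathsf A^2/15$. Its cost in the measure norm is $\|u\|_{\mathcal M}=2h-b_-\ge h$. Within this class, the cheapest wavemakers are therefore the monotone steps.

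**Appendix A. Technical proofs.**

**A.1. Proof of Proposition 4.3.** By continuous dependence it suffices to treat smooth solutions. A bounded perturbation $f$ of $q$ changes $m$, to first order, by the unique bounded solution $w$ of $w'+2mw=f$. It satisfies

$$w=-\psi^{-2}\int_x^\infty f\psi^2,\qquad|w|\le\|f\|_\infty\frac{\operatorname{Im}m}\eta,\qquad(gw)'=w+fg,\tag{A.1}$$

where we used $g'=(m+\tilde m)g$. The analogous bound holds for $\tilde m$, and $|g|^{-1}\ge\operatorname{Im}m+|\operatorname{Im}\tilde m|$. The choice $f=-1$ gives $w=m_\lambda$, and hence (4.7).

From (4.1) we compute

$$\sigma''=2\sigma(q-\xi+|m|^2)-\sigma^3+3\sigma\sigma',\qquad F=6\sigma(|m|^2+\xi)-\sigma^3+3\sigma\sigma' .\tag{A.2}$$

Eliminating $|m|^2$ gives (4.8).

We split $\partial_t=\partial^0+D$, where $\partial^0$ and $D$ are the variations in the directions $6qq_x-q_{xxx}$ and $\beta_\varepsilon'$. By (4.1), $\Lambda_{xx}+2m\Lambda_x=6qq_x-q_{xxx}$. Thus $\partial^0m=\Lambda_x$, and the same formula holds with $\tilde m$ in place of $m$. Now (A.1) gives (4.9) with $e_1=g\,Dm$. This term vanishes to the right of the obstacle. It tends to zero at $-\infty$, because $|\psi|\to\infty$ there.

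Next, $\partial^0\log\sigma=-\operatorname{Im}\Lambda_x/\operatorname{Im}m$, and (4.1) gives

$$\partial^0\log\sigma=-2q_x+(2q+4\xi)(2\operatorname{Re}m+\sigma)-4\sigma\operatorname{Re}m' .$$

Therefore $2\operatorname{Re}\Lambda-\partial^0\log\sigma=\sigma(2q-8\xi-4|m|^2)$, which equals $\sigma''-F$ by (A.2). This is (4.10), with $e_2=\operatorname{Im}Dm/\operatorname{Im}m$.

Finally let $L=2q+4\lambda$. Then $\partial^0g=Lg'-L'g$ and $\partial^0m_\lambda=(4m+Lm_\lambda)'$, so that $\partial^0p=L(m_\lambda-g)+4gm'$. Using $1=(\tilde m-m)g$ and $g''=2(q-\lambda+m\tilde m)g$, we get

$$\partial^0p-\Lambda_\lambda=(2q-8\lambda-4m\tilde m)g=g''-6(m\tilde m+\lambda)g .$$

This is (4.11), with $e_3=-m_\lambda Dg-g\,Dm_\lambda$. By (A.1), $|Dg|\le C\varepsilon|g|/\eta$. Cauchy's estimate on the disc of radius $\eta/2$, together with Harnack's inequality for $\operatorname{Im}m$, gives $|Dm_\lambda|\le C\varepsilon\operatorname{Im}m/\eta^2$. The bounds on the errors follow. ∎

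**A.2. Proof of Lemma 5.2.** By (5.4), $|V_\lambda|\le C(1+|\lambda|)^{3/2}/\eta$. Hence $|V|\le C(1+|\lambda|)^2$ for $\eta\ge\frac12$. Since $\operatorname{Re}V$ is locally bounded up to the real axis, the theorem of M. Riesz on conjugate functions [8] applies locally and gives

$$\|V(X,\cdot+i\eta)\|_{L^4(\xi-1,\xi+1)}\le C(1+|\xi|)^2,\qquad0<\eta\le1,$$

with convergence in $L^4_{loc}$ as $\eta\to0$. The bounds are uniform in $X$, which implies the weak continuity.

Let $G=i(V-V^a)/k_a$. Since $1/k_a$ converges in $L^{4/3}_{loc}$, we have $\operatorname{Im}G(\cdot+i\eta)\to\tau$ in $L^1_{loc}$. By (5.5) and $\partial_aV^a=-3ia/k_a$,

$$G(\lambda)=\frac{B-\beta(X)-3a^2}{2\lambda}+O(\eta^{-2})\qquad(\eta\to\infty).\tag{A.3}$$

Suppose that $\tau\ge0$; otherwise consider $-G$. Let $G_\chi$ be the convolution of $G$ in $\xi$ with a nonnegative test function $\chi$. It is continuous on the closed half-plane, is $O((1+|\lambda|)^{3/2})$, and is bounded on the imaginary axis. Moreover $\operatorname{Im}G_\chi\ge0$ on the real axis.

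The Phragmén-Lindelöf principle in each of the two quadrants shows that $\operatorname{Im}G_\chi$ is bounded below. By the minimum principle in the half-plane it is then nonnegative. Letting $\chi$ tend to a Dirac mass gives $\operatorname{Im}G\ge0$.

By the Herglotz representation [18] and (A.3), $G$ is the Cauchy transform of a finite measure. This measure is $\tau\,d\xi/\pi$, and (5.8) follows. ∎

**A.3. Proof of Lemma 7.1.** Here $\lambda=2iN^2$ and $k=(1+i)N$. Let $U=\sigma r$, so that $N\omega=-\operatorname{Im}U$. Since $\omega\ge-2N$, we have $\omega_-^4\le4|U|^2$. By (4.2),

$$Z(z)\le2\int_z^\infty e^{-2N(z'-z)}q(z')^2\,dz' .\tag{A.4}$$

*A stationary limit.* Choose $(t,x)\in(0,T_n)\times(0,\infty)$ at random, with density $|\beta_{\varepsilon_n}'(x)|/(BT_n)$. Consider the random functions $q(t,x+\cdot)$ and $m(t,x+\cdot\,;2iN^2)$, $N\in\mathbb N$. Let $\mathbf E$ denote the expectation of the integral over $(0,1)$. By (3.3) and (4.5),

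$$\mathbf E\big(q^2+NZ+|U|^2+\omega^4\big)\le C\tag{A.5}$$

for large $n$, uniformly in $N$.

On each compact interval, $\int q^2$ and $\sup Z$ have bounded expectations, by (3.3) and (A.4). A bound on $Z$ confines $m$ to a compact subset of the upper half-plane, and (4.1) then bounds $m$ in $H^1$. We apply the theorems of Prokhorov and Skorokhod [17] to $q$ in $H^{-1}_{loc}$, to its local $L^2$ norms, and to the functions $m$. Along a subsequence we may thus assume that, almost surely, $q$ converges weakly in $L^2_{loc}$ and each $m$ converges locally uniformly in the upper half-plane.

We keep the same notation for the limits. They satisfy (4.1) and (4.2), and (A.5) by Fatou's lemma. Their joint law is translation invariant, since a fixed shift changes the density of $x$ by $O(\varepsilon_n)$ in $L^1$. In particular $e^{-2Nz}Z(z)\to0$ in probability as $z\to\infty$, so (4.2) gives (A.4) for the limits too. The integrals defining $\Theta_N$ are uniformly integrable by (A.5). Therefore

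$$N\Theta_N=\mathbf E\big(6N\omega\,(2N\omega-q)+2N\omega\cdot\omega^2\big),\tag{A.6}$$

where $q$ is now one fixed random function.

*The limit $N\to\infty$.* By (A.4), almost surely $Z$ is bounded on $[0,2]$ uniformly in $N$. Since $|r|^2\le Z(N+|r|)/(2N^2)$, it follows that $r\to0$ and $\sigma/(2N)\to1$ uniformly there.

We solve $r'+(2ik+r)r=q$ backward from $z=2$. The kernels $-2ik\,e^{2ikz}\mathbf 1_{z>0}$ form an approximate identity, so $2ikr\to q$ in $L^2(0,1)$ almost surely. Hence $U\to U_\infty:=-\frac{1+i}2q$ in measure, and weakly in $L^2$ by (A.5).

By stationarity, the identity in (4.2) gives

$$\mathbf E|U|^2+\mathbf E\Big(\frac{2N}\sigma|U|^2\Big)=-2\,\mathbf E(q\operatorname{Re}U)\ \longrightarrow\ \mathbf Eq^2=2\,\mathbf E|U_\infty|^2 .$$

By Fatou's lemma, each term on the left has lower limit at least $\mathbf E|U_\infty|^2$. Hence $U\to U_\infty$ strongly in $L^2$, and so $N\omega\to q/2$ strongly. Finally $\omega^2$ is bounded in $L^2$ and tends to zero in $L^1$, hence weakly in $L^2$. Both terms in (A.6) therefore tend to zero. ∎

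REFERENCES

[1] T. R. Akylas, *On the excitation of long nonlinear water waves by a moving pressure distribution*, J. Fluid Mech., 141 (1984), pp. 455–466.

[2] J. L. Bona and B.-Y. Zhang, *The initial-value problem for the forced Korteweg-de Vries equation*, Proc. Roy. Soc. Edinburgh Sect. A, 126 (1996), pp. 571–598.

[3] A.-C. Boulanger and P. Trautmann, *Sparse optimal control of the KdV-Burgers equation on a bounded domain*, SIAM J. Control Optim., 55 (2017), pp. 3673–3706.

[4] J. Bourgain, *Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations II*, Geom. Funct. Anal., 3 (1993), pp. 209–262.

[5] P. Deift and E. Trubowitz, *Inverse scattering on the line*, Comm. Pure Appl. Math., 32 (1979), pp. 121–251.

[6] G. A. El and M. A. Hoefer, *Dispersive shock waves and modulation theory*, Phys. D, 333 (2016), pp. 11–65.

[7] H. Flaschka, M. G. Forest, and D. W. McLaughlin, *Multiphase averaging and the inverse spectral solution of the Korteweg-de Vries equation*, Comm. Pure Appl. Math., 33 (1980), pp. 739–784.

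[8] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[9] R. H. J. Grimshaw and N. Smyth, *Resonant flow of a stratified fluid over topography*, J. Fluid Mech., 169 (1986), pp. 429–464.

[10] R. H. J. Grimshaw, D.-H. Zhang, and K. W. Chow, *Generation of solitary waves by transcritical flow over a step*, J. Fluid Mech., 587 (2007), pp. 235–254.

[11] R. Johnson and J. Moser, *The rotation number for almost periodic potentials*, Comm. Math. Phys., 84 (1982), pp. 403–438.

[12] R. Killip and M. Vişan, *KdV is well-posed in $H^{-1}$*, Ann. of Math., 190 (2019), pp. 249–305.

[13] S. Kotani, *Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators*, in Stochastic Analysis (Katata/Kyoto, 1982), North-Holland, 1984, pp. 225–247.

[14] P. D. Lax and C. D. Levermore, *The small dispersion limit of the Korteweg-de Vries equation I*, Comm. Pure Appl. Math., 36 (1983), pp. 253–290.

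[15] S.-J. Lee, G. T. Yates, and T. Y. Wu, *Experiments and analyses of upstream-advancing solitary waves generated by moving disturbances*, J. Fluid Mech., 199 (1989), pp. 569–593.

[16] E. H. Lieb and W. E. Thirring, *Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities*, in Studies in Mathematical Physics, Princeton University Press, 1976, pp. 269–303.

[17] L. C. G. Rogers and D. Williams, *Diffusions, Markov Processes and Martingales*, vol. 1, Cambridge University Press, second ed., 2000.

[18] G. Teschl, *Mathematical Methods in Quantum Mechanics*, American Mathematical Society, second ed., 2014.

[19] T. Y. Wu, *Generation of upstream advancing solitons by moving disturbances*, J. Fluid Mech., 184 (1987), pp. 75–99.
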